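# Shortest Curves in Prox-Regular Subsets of Uniformly Convex Banach Spaces

Claude

*Autonomous unpublished manuscript*

Two sufficiently close points of a uniformly prox-regular subset of a Hilbert space are joined within the set by a shortest curve. We ask which uniformly convex and uniformly smooth Banach spaces, with moduli of power type, share this property. It holds whenever the norm is 2-smooth and satisfies Kalton's property (M) up to a constant. These two conditions are also necessary for separable infinite dimensional spaces that are 2-convex or are subspaces of some $L^p$, $1<p<\infty$. In the 2-convex case they force the space to be isomorphic to a Hilbert space. For the usual norms, the property holds in $\ell_p$ exactly when $p\ge2$, and in the Lebesgue and Sobolev spaces of a Euclidean domain exactly when $p=2$.

*Keywords:* Prox-regular set, shortest curve, uniformly convex Banach space, exact penalization, property (M)

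*2020 Mathematics Subject Classification:* Primary 49J52, 46B20; Secondary 53C22, 58E10

Geodesics are among the oldest motivations for studying sets which admit a metric projection on a neighbourhood. Such sets were introduced in $\mathbb R^n$ by Federer [8], and Canino [5] developed a variational theory of geodesics on their Hilbert space counterparts. The work of Clarke, Stern and Wolenski [6] and of Poliquin, Rockafellar and Thibault [19] led to the present notion of a prox-regular set. Its inner geometry in Hilbert space is well understood (see Lytchak [18]). In particular, if the radius of prox-regularity is $r$, any two points at distance less than $2r$ are joined by a unique shortest curve (Ivanov, Lopushanski and Ivanov [13]). Some restriction on the distance is needed. On Grossman's ellipsoid [10] the two poles are joined by ever shorter meridians, and by no shortest one.

Bernard, Thibault and Zlateva [2] carried the theory of prox-regular sets to uniformly convex spaces, with $\ell_p$, $L^p$ and the Sobolev spaces as their model examples; see also [3] and Balashov and Ivanov [1]. Not everything survives this passage. G. M. Ivanov [11] showed that the usual hypomonotonicity of the normal cone ceases to characterize these sets. As for curves, Ivanov and Lopushanski [12] proved that close points are joined by a curve whose length is asymptotic to their distance. Theirs is the work closest to ours, and it does not decide whether a *shortest* curve exists. For weakly closed sets the direct method gives one. But prox-regular sets, such as spheres, need not be weakly closed.

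Our aim is to decide when shortest curves exist. All spaces will be uniformly convex and uniformly smooth, with moduli of power type. Say that $X$ has *property* (G) if, in each uniformly prox-regular subset of $X$, all sufficiently close pairs of points are joined by a shortest curve. We prove the following.

- If the norm is 2-smooth and has property (M) up to a constant (Definition 1.3), then $X$ has (G) (Theorem 2.2).
- A separable infinite dimensional 2-convex space has (G) if and only if it is 2-smooth. It is then isomorphic to a Hilbert space (Theorem 4.2).
- A separable infinite dimensional closed subspace of $L^p$, $1<p<\infty$, has (G) if and only if it satisfies the two conditions of Theorem 2.2 (Theorem 5.3).

This settles the question for the three model families of [2] with their usual norms. Apart from the Hilbert case, only the spaces $\ell_p$ with $p>2$ have (G), and there uniqueness fails. In an arbitrary separable infinite dimensional space we show that (G) implies an approximate form of (M) (Proposition 5.2). Whether the two conditions of Theorem 2.2 are necessary in that generality is left open.

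Section 1 fixes the notation. Section 2 proves existence by an exact penalization of length. Section 3 turns the idea behind Grossman's example into a test for (G) which needs no symmetry of the norm. The test is applied to a corrugated channel in Section 4, and to two tangent convex obstacles in Section 5.

## 1. Notation and preliminaries

Throughout, $X$ is a real Banach space whose norm is uniformly convex and uniformly smooth, with moduli $\delta_X$ and $\rho_X$ of power type. We write $J=\nabla\frac12\|\cdot\|^2$, and denote open and closed balls by $B(x,r)$ and $B[x,r]$. For unit vectors $x,y$ one has
$$1-\langle Jx,y\rangle\ge 2\delta_X(\|x-y\|).\tag{1}$$

The norm is *2-smooth* if $\rho_X(t)\le ct^2$, and *2-convex* if $\delta_X(t)\ge ct^2$, for some $c>0$. These properties are respectively equivalent (see [20]) to the existence of $S\ge1$ and of $\sigma\in\,]0,1]$ such that, for all $x,h$,
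$$\|x+h\|^2\le\|x\|^2+2\langle Jx,h\rangle+S\|h\|^2,\tag{2}$$
$$\|x+h\|^2\ge\|x\|^2+2\langle Jx,h\rangle+\sigma\|h\|^2.\tag{3}$$
By conjugation, either inequality in $X$ is equivalent to the other in $X^*$, with the reciprocal constant. In particular (2) gives
$$\langle Jx-Jy,x-y\rangle\ge S^{-1}\|Jx-Jy\|^2.\tag{4}$$

The space $L^p$ is 2-convex for $1<p\le2$ and 2-smooth for $2\le p<\infty$ (see [17]). We shall also use the elementary estimate
$$|s+t|^p-|s|^p-p|s|^{p-2}st\asymp t^2(|s|+|t|)^{p-2}\qquad(s,t\in\mathbb R),\tag{5}$$
with constants depending only on $p\in\,]1,\infty[$.

Let $C$ be a nonempty closed set, with distance function $d_C$ and metric projection $P_C$. A unit vector $\nu$ is a *proximal normal* at $x\in C$ if $B(x+t\nu,t)\cap C=\emptyset$ for some $t>0$. If one can always take $t=r$, then $C$ is *uniformly prox-regular*, and we say that it *has radius* $r$. Closed convex sets have every radius, and their metric projection is continuous.

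The length of a curve $\gamma$ is $L(\gamma)$. The infimum of the lengths of the curves in $C$ from $a$ to $b$ is $L_C(a,b)$, and a curve attaining it is a *shortest curve*. We need three known facts.

**(P1)** [2, Theorem 5.2 and Proposition 5.5] The set $C$ has radius $r$ if and only if $d_C$ is $C^1$ on $\{0<d_C<r\}$. Each $u$ in this tube then has a unique nearest point. With $\nu=(u-P_Cu)/d_C(u)$, one has $\nabla d_C(u)=J\nu$ and $d_C(P_Cu+t\nu)=t$ for $0\le t\le r$.

**(P2)** [2, Lemma 5.9 and the remark after it] If $A\ne X$ has radius $2$, then $E=\{d_A\ge1\}$ has radius $1$, and $d_E=1-d_A$ on $\{0<d_A<1\}$.

**(P3)** [12, Theorem 1] There are $c,\alpha,t_0>0$, depending only on $X$, such that
$$L_C(a,b)\le\|a-b\|(1+c\|a-b\|^\alpha)$$
whenever $C$ has radius $1$, $a,b\in C$ and $\|a-b\|<t_0$.

**Lemma 1.1.** *Let the sets $C_j$ have radius $1$ and pairwise disjoint complements. Then $C=\bigcap_jC_j$ has radius $1$, and $d_C=d_{C_j}$ outside $C_j$.*

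**Proof.** The set $C$ contains the boundary of each $C_j$. If $u\notin C_j$, the connected set $B(u,d_C(u))$ lies in a single complement, namely that of $C_j$. Hence $d_C(u)=d_{C_j}(u)$, and (P1) applies. □

**Lemma 1.2.** *There is a function $\omega$, with $\omega(t)\to0$ as $t\downarrow0$, having the following property. Let $C$ have radius $1$, and let $\gamma$ be a curve in $X$ from $a\in C$ to $b\in C$, with $L(\gamma)\le1$ and $d_C\le t$ on $\gamma$. Then $L_C(a,b)\le L(\gamma)+\omega(t)$ for small $t$.*

**Proof.** Divide $\gamma$ into $N=\lceil t^{-1/2}\rceil$ arcs of equal length and project the division points onto $C$. The resulting polygon has length at most $L(\gamma)+2Nt$ and sides at most $1/N+2t$. Apply (P3) to each side. □

**Definition 1.3.** The space $X$ has *property* (G) if for every uniformly prox-regular set $C\subset X$ there is $\varepsilon>0$ such that any $a,b\in C$ with $\|a-b\|\le\varepsilon$ are joined by a shortest curve in $C$.

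It has *property* (M) *up to a constant* if there is $K\ge1$ such that
$$\limsup_n\|y+h_n\|\le\limsup_n\|x+Kh_n\|\tag{6}$$
whenever $\|x\|=\|y\|$ and $(h_n)$ is weakly null.

The case $K=1$ is Kalton's property (M) [14]. A norm satisfying (2) and (3) satisfies (6) with $K=\sqrt{S/\sigma}$. Finite dimensional spaces have (G), by (P3) and compactness.

## 2. Existence of shortest curves

For a 2-smooth norm, the error in Lemma 1.2 is linear in the distance to $C$, with a coefficient proportional to the length.

**Lemma 2.1.** *Assume (2) and put $\Lambda=200S^2$. Let $C$ have radius $1$, and let $\gamma$ be a curve in $X$ from $a\in C$ to $b\in C$, of length $l\le1/\Lambda$. Then, with $D=\max d_C\circ\gamma$,*
$$L_C(a,b)\le l(1+\Lambda D).$$

**Proof.** We may assume $l>0$. Put $\mu=\Lambda l^2\le l$ and fix $N\ge2$. For a chain $a=x_0,x_1,\dots,x_N=b$ in $X$, set $v_i=N(x_i-x_{i-1})$ and
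$$\mathcal E=\frac1N\sum_{i=1}^N\Big(\frac12\|v_i\|^2+\mu\,d_C(x_i)\Big).$$
Dividing $\gamma$ into arcs of equal length gives a chain with
$$2\mathcal E\le l^2(1+2\Lambda D)\le3l^2.\tag{7}$$
Let $\eta=\mu l/N^2$. By Ekeland's principle [7], there is a chain $(x_i)$ which satisfies (7) and minimizes $(y_i)\mapsto\mathcal E(y)+\eta\sum_i\|y_i-x_i\|$.

Put $\zeta_i=Jv_{i+1}-Jv_i$ for $0<i<N$. Varying $x_i$ alone gives $\|\zeta_i\|\le\mu/N+\eta\le2\mu/N$. Some $v_j$ has norm at most $\sqrt3\,l$, so
$$\|v_i\|=\|Jv_i\|\le\sqrt3\,l+2\mu\le4l\quad\text{for all }i.$$
In particular $d_C(x_i)\le4l<1/2$.

We claim that the chain lies in $C$. Otherwise choose $i$ with $d_C(x_i)>0$ maximal, and let $\nu$ be the vector associated with $x_i$ in (P1). Varying $x_i$ now gives
$$\Big\|\zeta_i-\frac\mu NJ\nu\Big\|\le\eta,\qquad\text{hence}\qquad\|\zeta_i\|\ge\frac\mu{2N}.\tag{8}$$
We have $d_C(x_i+\nu/2)=d_C(x_i)+1/2$ and $d_C(x_{i\pm1})\le d_C(x_i)$. Thus both vectors $w=x_{i\pm1}-x_i$ satisfy $\|\nu/2-w\|\ge1/2$, and (2) yields $\langle J\nu,w\rangle\le S\|w\|^2$. Adding the two inequalities, we get
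$$\langle J\nu,v_{i+1}-v_i\rangle\le32Sl^2/N.$$
By (4) and (8),
$$\frac{\mu^2}{4SN^2}\le\langle\zeta_i,v_{i+1}-v_i\rangle\le\frac{32S\mu l^2}{N^2}+8l\eta\le\frac{40S\mu l^2}{N^2}.$$
This says that $\Lambda\le160S^2$, a contradiction.

The chain therefore lies in $C$. By (7) and the Cauchy–Schwarz inequality, its polygon has length at most $l(1+\Lambda D)$. Its sides are at most $4l/N$. Apply (P3) to each side and let $N\to\infty$. □

**Theorem 2.2.** *Assume that $X$ is 2-smooth and has property (M) up to a constant. Then there is $\varepsilon>0$, depending only on $X$, such that any two points $a,b$ of a set $C$ of radius $r$ with $\|a-b\|\le\varepsilon r$ are joined by a shortest curve in $C$.*

**Proof.** We may assume $r=1$ and $a\ne b$. By (P3), choose $\varepsilon$ so that $L_0:=L_C(a,b)<1/(\Lambda K)$.

Let $\gamma_n:[0,1]\to C$ be a minimizing sequence of curves of constant speed. By reflexivity and equicontinuity, a subsequence converges weakly at each point to a Lipschitz curve $\gamma$ from $a$ to $b$. Its length $l$ is at most $L_0$, so it suffices to prove that $\gamma$ lies in $C$.

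Suppose that $D=\max d_C\circ\gamma=d_C(\gamma(\bar t))>0$, and put $h_n=\gamma_n-\gamma$. Let $\nu$ be associated with $\gamma(\bar t)$ in (P1), and let $y=-\nu$. Since $\gamma_n(\bar t)\in C$ and $d_C(\gamma(\bar t)+\nu/2)=D+1/2$, we have $\|y+2h_n(\bar t)\|\ge1+2D$. By convexity,
$$\|y+\lambda h_n(\bar t)\|\ge1+\lambda D\qquad(\lambda\ge2).\tag{9}$$

Take a partition of $[0,1]$ containing $\bar t$, and denote increments by $\Delta_j$. Pass to a subsequence along which the finitely many limits below exist. Let $\sum'$ run over the intervals before $\bar t$, and put $s=\sum'\|\Delta_j\gamma\|\in\,]0,l]$. By (6), the triangle inequality and (9),
$$\begin{aligned}
{\sum}'\lim_n\|\Delta_j\gamma_n\|
&\ge{\sum}'\lim_n\big\|\,\|\Delta_j\gamma\|\,y+K^{-1}\Delta_jh_n\big\|\\
&\ge\lim_n\|sy+K^{-1}h_n(\bar t)\|\ \ge\ s+D/K.
\end{aligned}$$
On the other intervals, $\lim_n\|\Delta_j\gamma_n\|\ge\|\Delta_j\gamma\|$. Taking the supremum over partitions gives $L_0\ge l+D/K$.

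Lemma 2.1 gives $L_0\le l+\Lambda lD$. Since $\Lambda l<1/K$, this is a contradiction. □

**Proposition 2.3.** *If $X$ is 2-smooth and 2-convex, then Theorem 2.2 applies, and for $\varepsilon$ small enough the shortest curve is unique up to parametrization.*

**Proof.** Again let $r=1$. Let $\gamma_1,\gamma_2$ be shortest curves of constant speed $L_0$ on $[0,1]$. Put $\gamma=(\gamma_1+\gamma_2)/2$ and $m=\max\|\gamma_1-\gamma_2\|$. Applying (3) to the derivatives and integrating gives
$$L(\gamma)^2\le L_0^2-\sigma m^2/4.$$
If $D=\max d_C\circ\gamma>0$, take $\bar t$ and $\nu$ as above, and put $z=\gamma(\bar t)+\nu/2$. By (2),
$$(D+\tfrac12)^2\le\tfrac12\sum_{i=1}^2\|\gamma_i(\bar t)-z\|^2\le\tfrac14+\tfrac14Sm^2.$$
So $D\le Sm^2/4$ in all cases. Lemma 2.1 gives $L_0^2\le L(\gamma)^2+3\Lambda DL_0^2$, whence $\sigma m^2\le3\Lambda SL_0^2m^2$. For small $L_0$ this forces $m=0$. □

## 3. Passages along weakly null sequences

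In this section $X$ is separable and infinite dimensional, and has property (G).

**Lemma 3.1.** *There is $\varepsilon_0\in\,]0,1/10]$ such that the following holds for every set $C$ of radius $1$ and all $a,b\in C$ with $\|a-b\|\le\varepsilon_0$. One has $L_C(a,b)<2\varepsilon_0$, and this infimum is attained if $X\setminus C$ is bounded.*

**Proof.** The bound follows from (P3). If attainment failed for every $\varepsilon_0$, there would be counterexamples $C_j,a_j,b_j$ with $\|a_j-b_j\|\to0$. Translate them so that the bounded sets $(X\setminus C_j)\cup B[a_j,1]$ are pairwise disjoint. By Lemma 1.1, $\bigcap_jC_j$ has radius $1$. It coincides with $C_j$ on $B[a_j,1]$, which contradicts (G). □

Following Krivine and Maurey [15], we describe weakly null sequences by the limits they generate. By a *type* we mean a weakly null sequence $\mathbf h=(h_n)$ for which $\lim_n\|x+th_n\|$ exists for all $x\in X$ and $t\in\mathbb R$. By separability, every weakly null sequence has a subsequence which is a type. Put
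$$\|\mathbf h\|=\lim_n\|h_n\|,\qquad[x]_{\mathbf h}=\max_\pm\lim_n\|x\pm h_n\|.$$

The function $[\,\cdot\,]_{\mathbf h}$ is convex, even and 1-Lipschitz, and $\|x\|\le[x]_{\mathbf h}\le\|x\|+\|\mathbf h\|$. By uniform convexity the first inequality is strict when $\|\mathbf h\|>0$. By convexity and evenness, $[sx]_{t\mathbf h}$ is nondecreasing in $s\ge0$ and in $t\ge0$, and
$$c\big([x]_{\mathbf h}-\|x\|\big)\le[x]_{c\mathbf h}-\|x\|\qquad(c\ge1).\tag{10}$$

A *frame* is a pair $(v,y^*)\in X\times X^*$ of unit vectors with $\langle y^*,v\rangle=0$. We associate with it
$$\nu=J^{-1}y^*,\qquad x^*=Jv-\langle Jv,\nu\rangle y^*,$$
$$F=\operatorname{span}\{v,\nu\},\qquad W=\ker x^*\cap\ker y^*.$$
Then $\|x^*\|\le2$ and $X=F\oplus W$. The functionals $x^*,y^*$ are the coordinates on $F$ in the basis $v,\nu$.

Two nonempty compact sets $A_1,A_2\subset F$ form an *admissible pair* if:

- the distance between $A_1+W$ and $A_2+W$ is at least $2$;
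- the sets $A_i+Z$ have radius $2$ for every closed convex $Z$ with $0\in Z\subset W$.

For such $Z$ put
$$C(Z)=\{u\in X:\ d_{A_1+Z}(u)\ge1,\ d_{A_2+Z}(u)\ge1\}.$$
By (P2) and Lemma 1.1, $C(Z)$ has radius $1$. It grows as $Z$ shrinks, its complement is bounded when $Z$ is bounded, and $C(W)+W=C(W)$.

The next proposition says that, under (G), a detour in a weakly null direction cannot save length.

**Proposition 3.2.** *Let $A_1,A_2$ be admissible. Let the segments $[a,a']$ and $[b',b]$ lie in $C(W)$, with $\|a-b\|\le\varepsilon_0$. Let $\gamma$ be a rectifiable curve in $X$ from $a'$ to $b'$, and let $\mathbf h$ be a type such that*
$$\inf\{[u-k]_{\mathbf h}:\ u\in\gamma,\ k\in(A_1\cup A_2)+W\}>1.\tag{11}$$
*Then*
$$L_{C(W)}(a,b)\le[a'-a]_{2\mathbf h}+L(\gamma)+[b-b']_{2\mathbf h}.$$

**Proof.** Denote the right side by $L^*$ and the infimum in (11) by $1+3\rho$. Put $A=A_1\cup A_2$. The $F$-components of the $h_n$ tend to zero, so we may assume $h_n\in W$. For a finite dimensional subspace $G\subset W$, write
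$$G^R=\{z\in W:d_G(z)\le R\}.$$

*Step 1. For every such $G$, one has $L_{C(G^\rho)}(a,b)\le L^*$.*

The function $N(w)=\lim_m\|w-h_m\|$ is convex and continuous, hence weakly lower semicontinuous, and $N\ge\|\cdot\|$. Therefore
$$\liminf_n\lim_m\|w+h_n-h_m\|\ge\max\big\{N(w),\lim_n\|w+h_n\|\big\}=[w]_{\mathbf h}.$$
Let $T=\{u-k:u\in\gamma,\ k\in A+G\}$. Bounded subsets of $T$ are relatively compact, and $(h_n)$ is bounded. So for large $n$, and then for large $m$, the vector $h=h_n-h_m$ satisfies $\|w+h\|\ge1+\rho$ for all $w\in T$. This gives $\gamma+h\subset C(G^\rho)$.

The segments $[a,a'+h]$ and $[b'+h,b]$ lie in $C(W)\subset C(G^\rho)$. Their lengths are estimated by
$$\|w\pm h\|\le\tfrac12\|w\pm2h_n\|+\tfrac12\|w\mp2h_m\|,$$
and the assertion follows.

*Step 2. Opening the passages one at a time.*

Suppose that $L_0:=L_{C(W)}(a,b)>L^*$. Choose finite dimensional subspaces $\{0\}=G_1\subset G_2\subset\cdots$ with dense union in $W$. We construct $R_k\ge\rho$ and sets
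$$Z_0=W,\qquad Z_k=Z_{k-1}\cap G_k^{R_k},$$
such that $L_k:=L_{C(Z_k)}(a,b)$ satisfies $L^*<L_k<L_{k-1}$.

Given $Z_{k-1}$, put $Z(R)=Z_{k-1}\cap G_k^R$ and $\lambda(R)=L_{C(Z(R))}(a,b)$ for $R\ge\rho$. The function $\lambda$ is nondecreasing, and $\lambda(\rho)\le L^*$ by Step 1. Since $\lambda<2\varepsilon_0$, only curves in $B[a,1]$ matter.

Let $M=\|a\|+2+\max_A\|\cdot\|$. If $u\in B[a,1]$, $\alpha\in A$ and $\|u-\alpha-z\|<1$, then $\|z\|\le M$. Hence $\lambda(R)=L_{k-1}$ for $R\ge M$.

Next let $R<R'$, with $t=M(1-R/R')$ small. By convexity, $(R/R')Z(R')\subset Z(R)$. Thus every $u\in C(Z(R))\cap B[a,1]$ satisfies $d_{A_i+Z(R')}(u)\ge1-t$ for $i=1,2$. By (P2) and Lemma 1.1, $u$ is within $t$ of $C(Z(R'))$. Lemma 1.2 gives $\lambda(R')\le\lambda(R)+\omega(t)$. So $\lambda$ is continuous, and the intermediate value theorem provides $R_k$.

*Step 3. The limit set has no shortest curve.*

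The set $Z=\bigcap_kZ_k$ is closed, convex and bounded, and $L_{C(Z)}(a,b)<L_k$ for all $k$. By Lemma 3.1 there is a shortest curve $\bar\gamma$ from $a$ to $b$ in $C(Z)$.

The points $q=P_Z(u-\alpha)$, with $u\in\bar\gamma$ and $\alpha\in A$, form a compact subset of $W$. Choose $k$ such that all of them lie within $\rho/2$ of $G_k$. If $z\in Z_k$ and $\|z-q\|\le\rho/2$, then $z\in G_j^{R_j}$ for all $j>k$, so $z\in Z$. Thus $q$ is a local minimizer of $\|u-\alpha-\cdot\|$ on the convex set $Z_k$, and hence a global one.

It follows that $d_{Z_k}(u-\alpha)=d_Z(u-\alpha)\ge1$. So $\bar\gamma\subset C(Z_k)$ and $L(\bar\gamma)\ge L_k$, a contradiction. □

## 4. Characterizations in 2-convex spaces

We keep the assumptions of Section 3 until Theorem 4.2, and assume (3) as well. For a unit functional $f$ and a type $\mathbf h$, put
$$\psi(f,\mathbf h)=\inf\{[w]_{\mathbf h}:\langle f,w\rangle\ge1\}-1\in[0,\|\mathbf h\|].$$

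**Lemma 4.1.** *There are $K>1$ and $\epsilon_1\in\,]0,1]$ with the following property. Let $(v,y^*)$ be a frame, let $0<\epsilon\le\epsilon_1$, and suppose that $\psi(y^*,\mathbf h)\ge16\epsilon^2/\sigma$. Then, for all $f\in X^*$ and $\tau\ge0$,*
$$\langle f,v\rangle+\tau\epsilon/7\le[v]_{K\mathbf h}\max_\pm\|f\pm\tau y^*\|.\tag{12}$$

**Proof.** Put $\kappa=\sigma/8$ and $\vartheta=2\epsilon^2/\sigma$. If $\epsilon_1$ is small, then $\vartheta\le1/20$ and some multiple $l$ of $2\pi\epsilon/\kappa$ lies in $[\varepsilon_0/6,\varepsilon_0/3]$. Let
$$g(x)=4\vartheta\big(1-\cos(\kappa x/\epsilon)\big)\ \text{ on }[0,l],\qquad g=0\ \text{ elsewhere}.$$
Then $0\le g\le8\vartheta$, $|g'|\le\epsilon$, and $g'$ is $\kappa$-Lipschitz.

Let $\Phi=y^*-g\circ x^*$. This function is invariant under $W$, and $\Phi(u+t\nu)=\Phi(u)+t$. Since $\langle x^*,\nu\rangle=0$, inequality (2) in $X^*$ gives $\|\nabla\Phi\|^2\le1+4\epsilon^2/\sigma$. So $\Phi$ is $(1+\vartheta)$-Lipschitz. Define
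$$A_1=\{xv+y\nu:\ |x|\le1,\ -3\le y\le g(x)-1-\vartheta\},$$
$$A_2=\{xv+y\nu:\ |x|\le1,\ g(x)+1+\vartheta\le y\le3\}.$$
The Lipschitz bound shows that $A_1+W$ and $A_2+W$ are at distance at least $2$, and that $\{\Phi=0\}\subset C(W)$. Moving along $\nu$ shows that
$$|\Phi|\le\vartheta\quad\text{on }C(W)\cap B[0,1/2].\tag{13}$$

*The pair is admissible.* Let $u,u+w\in A_1+Z$. For $0\le t\le1$,
$$\Phi(u+tw)\le(1-t)\Phi(u)+t\Phi(u+w)+2\kappa t\|w\|^2.$$
Put $c=2\kappa\|w\|^2$ if $\Phi(u)=-1-\vartheta$, and $c=0$ otherwise. Then $u+t(w-c\nu)\in A_1+Z$ for small $t>0$. Any unit proximal normal $e$ at $u$ therefore satisfies $\langle Je,w\rangle\le2\kappa\|w\|^2$. By (3),
$$\|2e-w\|^2\ge4-8\kappa\|w\|^2+\sigma\|w\|^2=4.$$
So $A_1+Z$ has radius $2$. The proof for $A_2+Z$ is the same, with $-\Phi$ and $-\nu$.

*Lower bound.* Let $a=-lv$ and $b=2lv$. A curve in $C(W)$ from $a$ to $b$ of length less than $2\varepsilon_0$ stays in $B[0,1/2]$. It crosses $l\kappa/(\pi\epsilon)$ half-periods of $g$, and by (13) the functional $y^*$ varies by at least $6\vartheta$ across each. The total variation of $y^*$ along it is thus at least $3l\epsilon/(2\pi)\ge3l\epsilon/7$.

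Put $\Theta=\max_\pm\|f\pm\tau y^*\|$. Since $\Theta\|w\|\ge\langle f,w\rangle+\tau|\langle y^*,w\rangle|$ for every $w$, we obtain
$$\Theta\,L_{C(W)}(a,b)\ge3l\big(\langle f,v\rangle+\tau\epsilon/7\big).$$

*Upper bound.* Take $a'=0$, $b'=lv$ and $\gamma=[a',b']$. The segments $[a,a']$ and $[b',b]$ lie in $\{\Phi=0\}$. For $u\in\gamma$ and $k\in(A_1\cup A_2)+W$ we have $|\langle y^*,u-k\rangle|\ge1-7\vartheta$. Hence
$$[u-k]_{\mathbf h}\ge1+\psi(y^*,\mathbf h)-7\vartheta\ge1+\vartheta.$$
With $K=12/\varepsilon_0$, Proposition 3.2 gives
$$L_{C(W)}(a,b)\le l+2[lv]_{2\mathbf h}\le3l[v]_{K\mathbf h}.$$
The two bounds yield (12). □

**Theorem 4.2.** *Let $X$ be separable, infinite dimensional and 2-convex. The following are equivalent:*

(a) *$X$ has property (G);*

(b) *there is $\varepsilon>0$ such that any two points at distance at most $\varepsilon r$ in a set of radius $r$ are joined in it by a unique shortest curve;*

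(c) *$X$ is 2-smooth.*

*These conditions imply that $X$ is isomorphic to a Hilbert space.*

**Proof.** (c) ⇒ (b) is Proposition 2.3, and (b) ⇒ (a) is clear. Under (c) the space has type 2 and cotype 2 (see [17]), so the last assertion is Kwapień's theorem [16].

(a) ⇒ (c). Fix a type with $\|\mathbf h\|=1$ and put
$$m(t)=\inf_{\|v\|=1}[v]_{t\mathbf h}-1.$$
By (3), $\sigma t^2/3\le m(t)\le t$ for $0<t\le1$. Also $\psi(f,t\mathbf h)\ge m(t)$ for every unit $f$. Below, $t$ is small and the constants $c_1,c_2$ do not depend on it.

*Step 1. For every frame $(v,y^*)$,*
$$\psi(y^*,t\mathbf h)\le c_1\big([v]_{Kt\mathbf h}-1\big).\tag{14}$$

Define $\epsilon$ by $16\epsilon^2/\sigma=\psi(y^*,t\mathbf h)$. Take $f=Jv$ and $\tau=\sigma\epsilon/7$ in (12). By (2) in $X^*$, we have $\|Jv\pm\tau y^*\|\le1+\sigma\epsilon^2/98$. Hence
$$[v]_{Kt\mathbf h}\ge\frac{1+\sigma\epsilon^2/49}{1+\sigma\epsilon^2/98}\ge1+\frac{\sigma\epsilon^2}{100}.$$
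This is (14) with $c_1=1600/\sigma^2$.

*Step 2. For every unit $f\in X^*$,*
$$\psi(f,t\mathbf h)\le2c_1^2\,m(K^2t).\tag{15}$$

Choose a unit $v$ with $[v]_{K^2t\mathbf h}<1+2m(K^2t)$, and put $\beta=2c_1m(K^2t)$. For each unit $y^*$ annihilating $v$, the convex set
$$O(y^*)=\{w:\ \langle y^*,w\rangle>1,\ [w]_{Kt\mathbf h}<1+\beta\}$$
is nonempty by (14).

One of these sets meets $\ker f$. Otherwise $f$ would have a constant sign on each $O(y^*)$. That sign would be an odd, locally constant function of $y^*$ on a connected sphere, which is impossible.

Take $w\in\ker f\cap O(y^*)$. As $\|w\|>1$, the vector $v'=w/\|w\|$ satisfies $[v']_{Kt\mathbf h}<1+\beta$. Applying (14) to the frame $(v',f)$ gives (15).

*Step 3. The dual norm is 2-convex.*

There are arbitrarily small $t$ with $m(K^3t)\le2K^6m(t)$, since otherwise iteration would contradict $m(t)\ge\sigma t^2/3$. For such $t$ define $\epsilon$ by $16\epsilon^2/\sigma=m(t)$. By (15), for a suitable $c_2$,
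$$\psi(f,Kt\mathbf h)<\beta:=c_2\epsilon^2\quad\text{for every unit }f.\tag{16}$$
We may assume $\beta<1$, and we claim that
$$\delta_{X^*}(200c_2\epsilon)\ge c_2\epsilon^2.\tag{17}$$

If not, there are $f,e\in X^*$ with $\|f\pm e\|=1$, $\|e\|\ge100c_2\epsilon$ and $\|f\|>1-\beta$. Apply (16) to $f/\|f\|$ and normalize the resulting vector. This gives a unit $v$ with
$$[v]_{Kt\mathbf h}<1+\beta,\qquad\langle f,v\rangle\ge\frac{1-\beta}{1+\beta}\ge1-2\beta.$$
Consequently $|\langle e,v\rangle|\le2\beta$. Write $e-\langle e,v\rangle Jv=\tau y^*$ with $\tau>0$ and $\|y^*\|=1$. Then $(v,y^*)$ is a frame, $\tau\ge98c_2\epsilon$, and $\|f\pm\tau y^*\|\le1+2\beta$.

Since $\psi(y^*,t\mathbf h)\ge m(t)$, Lemma 4.1 gives
$$1+12\beta\le(1+\beta)(1+2\beta),$$
which is false. This proves (17).

By a theorem of Figiel [9], there is an absolute constant $c$ such that, in every Banach space, $\delta(s)/s^2\le c\,\delta(s')/s'^2$ for $0<s\le s'\le2$. As (17) holds for arbitrarily small $\epsilon$, the space $X^*$ is 2-convex. Hence $X$ is 2-smooth. □

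## 5. Characterizations in subspaces of $L^p$

The admissibility of the corrugated channel relied on (3). We now use convex obstacles, which are available for every norm.

Fix a frame $(v,y^*)$ and $\theta\in\,]0,1/100]$. Give $F$ the quotient norm $|u|=d_W(u)$. It is smooth, and its modulus of convexity is at least $\delta_X$. The vectors $v$ and $\nu$ are unit vectors for it, normed by $Jv$ and $y^*$.

For $0\le x\le\theta$, define $g(x)>0$ by $|xv+g(x)\nu|=1$. Put
$$d=1-g(\theta)\in[0,\theta],\qquad e=\theta v+g(\theta)\nu.$$
Extend $g$ by $g=1$ on $]-\infty,0]$, and then by $g(2\theta-x)=2g(\theta)-g(x)$. The function $g$ is $C^1$ and nonincreasing. It is concave before $\theta$ and convex after $\theta$.

Its graph passes between the two open unit discs of $F$ centred at $0$ and $2e$, and meets neither. Indeed, beyond $\theta$ it lies above their common tangent at $e$, and it is symmetric about $e$. The pair $A_1=\{0\}$, $A_2=\{2e\}$ is admissible, and $C(W)$ consists of the points whose $F$-component avoids both discs.

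Let $\chi$ be the piecewise affine function equal to $1$ on $[0,2\theta]$, equal to $0$ outside $[-\theta,3\theta]$, and affine on the two remaining intervals. For $0\le s\le1$ put
$$g_s=g-s\chi\,(g-g(\theta)).$$
The graph of $g_s$ is symmetric about $e$. Moreover $1-2\theta\le g_s\le1$ and $|g_s-g|\le s$. Let $\Gamma_s$ be the $|\cdot|$-length of this graph over $[-2\theta,4\theta]$. Note that $\Gamma_0\le8\theta$.

The following lemma does not use (G).

**Lemma 5.1.** (i) *Every curve in $C(W)$ from $-2\theta v+\nu+W$ to $4\theta v+(1-2d)\nu+W$ has length at least $\Gamma_0$.*

(ii) *There are $c_\theta,s_\theta\in\,]0,1[$, independent of the frame, such that $\Gamma_s\le\Gamma_0-c_\theta s$ for $0\le s\le s_\theta$.*

**Proof.** The function $\lambda(m)=|v+m\nu|-\langle Jv,v+m\nu\rangle$ is $C^1$, convex and nonnegative, and $\lambda(0)=0$. Among graphs of functions $k$ with given endpoints, the length differs from $\int\lambda(k')$ by a constant.

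(i) We may assume that the curve has length at most $8\theta$. Its coordinates then satisfy $|y-1|\le8\theta$. As it avoids the discs, $y\ge g(x)$ when $0\le x\le\theta$, and $y\le g(x)$ when $\theta\le x\le2\theta$.

Take nodes $-2\theta=x_0<0=x_1<\dots<x_{N-1}=2\theta<x_N=4\theta$, one of which is $\theta$. For $0<j<N$, let $y_j$ be the height of the curve when it first reaches $x_j$. Let $y_0,y_N$ be the heights of its endpoints. Denote by $m_j$ and $\bar m_j$ the slopes on $[x_{j-1},x_j]$ of the polygons with heights $y_j$ and $g(x_j)$ respectively. By convexity and summation by parts,
$$\sum_{j=1}^N(x_j-x_{j-1})\big(\lambda(m_j)-\lambda(\bar m_j)\big)\ge\sum_{j=1}^{N-1}\big(y_j-g(x_j)\big)\big(\lambda'(\bar m_j)-\lambda'(\bar m_{j+1})\big).$$
On the right, both factors are nonnegative when $x_j<\theta$ and nonpositive when $x_j>\theta$. The first factor vanishes when $x_j=\theta$. So the curve is at least as long as the polygon inscribed in the graph of $g$. Refining the nodes proves (i).

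(ii) Put $\mu=d/\theta\le1$. We have $g_s'=(1-s)g'$ on $[0,2\theta]$, and $g_s'=-s\mu$ on the two adjacent intervals of length $\theta$. Jensen's inequality gives $\int\lambda(g')\ge2\theta\lambda(-\mu)$. Since $\lambda((1-s)m)\le(1-s)\lambda(m)$, it follows that
$$\Gamma_0-\Gamma_s\ge2\theta\big(s\lambda(-\mu)-\lambda(-s\mu)\big).$$

As $|e-\nu|\ge\theta/2$, inequality (1) gives $\mu\ge d\ge2\delta_X(\theta/2)$. The vector $w=v-\mu\nu$ satisfies $\mu\le|w|\le2$, and $w/|w|$ is at distance at least $\mu/2$ from $v$. So (1) also gives $\lambda(-\mu)\ge2\mu\,\delta_X(\mu/2)$. Finally $\lambda(-s\mu)\le2\rho_X(s)=o(s)$. These bounds do not depend on the frame, and (ii) follows. □

**Proposition 5.2.** *Let $X$ be separable and infinite dimensional, with property (G). For every $\eta>0$ there is $K\ge1$ with the following property. For all unit vectors $x,y$ and every type $\mathbf h$, there is a unit vector $y'$ with*
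$$\|y'-y\|\le\eta\qquad\text{and}\qquad[y']_{\mathbf h}\le[x]_{K\mathbf h}.$$

**Proof.** Let $\theta\le\min\{1/100,\varepsilon_0/8\}$. We first find $K_\theta$ such that, for every frame $(v,y^*)$ and every type $\mathbf h$, some unit vector $w$ satisfies
$$\langle y^*,w\rangle\ge1-3\theta,\qquad[w]_{\mathbf h}\le[v]_{K_\theta\mathbf h}.\tag{18}$$
If $\|\mathbf h\|=0$, take $w=\nu$. The same choice works if $\|\mathbf h\|\ge s_\theta$ and $K_\theta\ge1+2/s_\theta$, because $[v]_{K_\theta\mathbf h}\ge K_\theta\|\mathbf h\|-1$.

So let $0<\|\mathbf h\|<s_\theta$, and define $s\in[0,s_\theta]$ by
$$1+2s=\inf\{[w]_{\mathbf h}:\ \|w\|=1,\ \langle y^*,w\rangle\ge1-3\theta\}.$$
We claim that
$$c_\theta s\le2\theta\big([v]_{2\mathbf h/\theta}-1\big).\tag{19}$$
By (10), and since $[v]_{\mathbf h}>1$, this gives (18) for large $K_\theta$.

To prove (19) we may assume $s>0$. Lift the graph of $g_s$ over $[-\theta,3\theta]$ to a curve $\gamma$ in $X$ of the same length, starting at $a'=\nu-\theta v$. To do so, take as velocity the element of least norm in $v+g_s'(x)\nu+W$, which is piecewise continuous in $x$. Let $b'$ be the endpoint of $\gamma$, and put $a=a'-\theta v$ and $b=b'+\theta v$. The segments $[a,a']$ and $[b',b]$ lie in $C(W)$, and $\|a-b\|\le\Gamma_s\le\varepsilon_0$.

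Let $u\in\gamma$. Put $w=u-k$ if $k\in W$, and $w=k-u$ if $k\in2e+W$. In both cases $\|w\|\ge1-s$ and $\langle y^*,w\rangle\ge1-2\theta$. If $\|w\|\ge1+\theta$, then $[w]_{\mathbf h}\ge1+\theta$. Otherwise $\hat w=w/\|w\|$ satisfies $\langle y^*,\hat w\rangle\ge1-3\theta$, so
$$[w]_{\mathbf h}\ge[(1-s)\hat w]_{\mathbf h}\ge[\hat w]_{\mathbf h}-s\ge1+s.$$
Thus (11) holds. Lemma 5.1(i) and Proposition 3.2 give
$$\Gamma_0\le\Gamma_s-2\theta+2[\theta v]_{2\mathbf h},$$
and Lemma 5.1(ii) yields (19).

Now let $x,y$ be given. The odd continuous function $u\mapsto\langle Ju,x\rangle$ vanishes at some unit vector $u\in\ker Jy$. Apply (18) to the frame $(x,Ju)$ and the type $K_\theta\mathbf h$. We get a unit $w$ with
$$[w]_{K_\theta\mathbf h}\le[x]_{K_\theta^2\mathbf h},\qquad\|w-u\|\le\eta',$$
where, by (1), $\eta'$ depends only on $\theta$ and tends to $0$ with it.

Let $y^*$ be the normalization of $Jy-\langle Jy,w\rangle Jw$. Then $(w,y^*)$ is a frame and $\|y^*-Jy\|\le2\eta'$. A second application of (18) gives a unit $y'$ with
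$$[y']_{\mathbf h}\le[w]_{K_\theta\mathbf h},\qquad\langle Jy,y'\rangle\ge1-3\theta-2\eta'.$$
For small $\theta$, (1) gives $\|y'-y\|\le\eta$. Take $K=K_\theta^2$. □

In a subspace of $L^p$ the displacement $\eta$ can be removed.

**Theorem 5.3.** *Let $1<p<\infty$, and let $X$ be a separable infinite dimensional closed subspace of a space $L^p(\mu)$, with the induced norm. The following are equivalent:*

(a) *$X$ has property (G);*

(b) *there is $\varepsilon>0$ such that any two points at distance at most $\varepsilon r$ in a set of radius $r$ are joined in it by a shortest curve;*

(c) *$X$ is 2-smooth and has property (M) up to a constant.*

**Proof.** (c) ⇒ (b) is Theorem 2.2, and (b) ⇒ (a) is clear.

(a) ⇒ (c). If $p\le2$, then $X$ is 2-convex. It is 2-smooth by Theorem 4.2, and so satisfies (6).

Let $p>2$. Then $X$ is 2-smooth, and only (6) remains. By scaling and passing to subsequences, it suffices to consider unit vectors $x,y$ and a type $\mathbf h$. Put
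$$Q(u)=\limsup_n\int|u|^{p-2}h_n^2\,d\mu,\qquad Q^*=\sup_{u\in X,\ \|u\|=1}Q(u).$$
Hölder's inequality gives $Q^*\le\|\mathbf h\|^2$. By (5), for unit $u$ and real $t$,
$$\lim_n\|u+th_n\|^p-1\asymp t^2Q(u)+|t|^p\|\mathbf h\|^p.\tag{20}$$

Choose $\eta$ with $(2\eta)^{p-2}\le1/2$. By Proposition 5.2 and (20), each unit vector $u$ is within $\eta$ of a unit vector $u'$ with
$$Q(u')\le c\big(Q(x)+\|\mathbf h\|^p\big),$$
where $c$ depends only on $X$ and $p$. On the other hand,
$$Q(u)\le2^{p-2}\big(Q(u')+Q(u-u')\big)\le2^{p-2}Q(u')+Q^*/2.$$
Taking the supremum over $u$ gives $Q^*\le2^{p-1}c\,(Q(x)+\|\mathbf h\|^p)$. This bounds $Q(y)$. Applying (20) to $y$ with $t=1$, and to $x$ with $t=K$, we obtain (6) for a sufficiently large $K$ independent of $x$, $y$ and $\mathbf h$. □

**Corollary 5.4.** *Let $1<p<\infty$, and let $\Omega\subset\mathbb R^N$ be open and nonempty.*

(a) *The space $\ell_p$ has (G) if and only if $p\ge2$.*

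(b) *For an integer $m\ge0$, give $W^{m,p}(\Omega)$ the norm $\big(\sum_{|\alpha|\le m}\|D^\alpha u\|_p^p\big)^{1/p}$. It has (G) if and only if $p=2$. This includes $L^p(\Omega)$.*

(c) *If $p\ge2$, every closed subspace of $\ell_p$ has (G), and so does the space of harmonic functions in $L^p(\Omega)$.*

**Proof.** In the spaces listed in (c), weakly null sequences tend to zero pointwise. The Brezis–Lieb lemma [4] gives
$$\|x+h_n\|^p=\|x\|^p+\|h_n\|^p+o(1),$$
so Theorem 2.2 applies.

The spaces in (a) and (b) are isometric to subspaces of $L^p$-spaces. They contain disjointly supported unit vectors $x,y$, which in (b) may be taken smooth with compact support. If $p<2$, the identity $\|x+ty\|^p=1+|t|^p$ excludes 2-smoothness, and Theorem 5.3 excludes (G). If $p=2$, Theorem 2.2 applies.

It remains to treat (b) for $p>2$. Choose a nonzero test function $\varphi$ supported where $\partial_1^my\ne0$. Let $\mathbf h$ be a type extracted from the functions
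$$h_n(\xi)=n^{-m}\varphi(\xi)\sin(n\xi_1).$$
In the notation of (20), $Q(x)=0$ and $Q(y)>0$. Hence (6) fails for $t\mathbf h$ when $t$ is small, whatever $K$ is. Theorem 5.3 again excludes (G). □

We end with two examples. The first shows that existence in $\ell_p$ can fail at a single point of a fixed set. The second shows that uniqueness cannot be added to Theorem 2.2.

**Example 5.5.** Let $1<p<2$ and $l_j=4^{-j}$. Choose $\epsilon_j>0$ with $l_j/(2\pi\epsilon_j)$ an integer and $\epsilon_j^{2-p}=o(l_j^p)$. Put
$$g(t)=\epsilon_j^2\big(1-\cos((t-2l_j)/\epsilon_j)\big)\ \text{ on }[2l_j,3l_j],\qquad g=0\ \text{ elsewhere},$$
$$C=\Big\{u\in\ell_p:\ |u_2-g(u_1)|\le\sum_{n\ge3}c_n|u_n|^p\Big\},\qquad c_n=1-1/n.$$
Then $C$ is uniformly prox-regular, and for large $j$ no shortest curve joins $0$ to $4l_je_1$.

For prox-regularity it suffices, by Lemma 1.1, to treat each of the two one-sided constraints. Let $f$ be the gradient of the constraint at a boundary point $u$, and let $\nu=J^{-1}(f/\|f\|)$. Then $\|f\|\ge1$, and $|\nu_n|\le p^{1/(p-1)}|u_n|$ for $n\ge3$. If $u+h$ satisfies the constraint and $\|h\|\le1$, then (5) gives
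$$\langle f,h\rangle\le cT,\qquad T=\sum_nh_n^2(|\nu_n|+|h_n|)^{p-2}.$$
By (5) again, $\|r\nu-h\|^p\ge r^p+(c'-pcr^{p-1})T\ge r^p$ for a fixed small $r\le1/2$. The case $\|h\|>1$ is trivial.

Consider the operator which fixes the first two coordinates and moves each coordinate $n\ge3$ to place $n+1$, multiplying it by $(c_n/c_{n+1})^{1/p}$. It preserves $C$ and strictly shortens every curve whose coordinates $n\ge3$ are not constant. A shortest curve from $0$ to $4l_je_1$ would therefore follow the graph of $g$.

Over $[l_j,4l_j]$ this graph has length at least $3l_j+c''l_j\epsilon_j^p$, with $c''>0$ independent of $j$. If $t^p=3\epsilon_j^2$, the polygon with vertices
$$l_je_1,\quad2l_je_1+te_3,\quad3l_je_1+te_3,\quad4l_je_1$$
lies in $C$ and has length at most $3l_j+6l_j^{1-p}\epsilon_j^2$. It is shorter for large $j$.

**Example 5.6.** Let $p>2$. In $\ell_p$, carry out the construction preceding Lemma 5.1 with $v=e_1$ and $\nu=2^{-1/p}(e_2+e_3)$. Let $C=C(\{0\})$ be the complement of the two tangent open unit balls. For small $\theta$, Theorem 2.2 joins the endpoints of the graph of $g$ over $[-2\theta,4\theta]$ by a shortest curve in $C$. That curve is not unique.

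Indeed, the isometry which exchanges coordinates $2$ and $3$ and changes the sign of all later ones preserves $C$, and its fixed space is $F$. A unique shortest curve would lie in $C\cap F\subset C(W)$, and would have length at least $\Gamma_0$.

Now translate the graph of $g_s$ over $[-\theta,3\theta]$ by $t(e_2-e_3)$. By (5) the translate lies in $C$ when $s=ct^2$, with $c>0$ fixed and small. Joining it to the two endpoints by segments gives a curve in $C$ of length at most $\Gamma_0-c_\theta ct^2+O(t^p)$. This is less than $\Gamma_0$ for small $t$.
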